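# Corruption-Robust Nash Learning in Tabular Markov Games with Limited Rounds of Data Collection

Claude

*Autonomous unpublished manuscript*

## Abstract

If an adversary alters an $\epsilon$-fraction of an offline dataset, the worst-case error in learning a Nash equilibrium grows with the number of joint actions. We determine how much of this error is removed by collecting the data in $R$ adaptive rounds. We consider tabular Markov games with $m$ players, $A$ actions per player, $S$ states and horizon $H$. The learner chooses each round's sampling distribution, the sample size is unrestricted, and the adversary has one budget for all rounds. For fixed $m$ and $R\gtrsim H\log(2S)$, the minimax gap is
$$\min\Big\{1,\ SA\epsilon+R^{-p}\min\{1,A^m\epsilon/R\}\Big\},$$
up to factors polynomial in $H$ and $\log(2S)$. The exponent is $p=0$ for general-sum games, $p=1$ for pure equilibria of potential games, and $p=2$ for two-player zero-sum games, where a further factor $\log^2(2A)$ is lost. For normal-form games the result holds for every $R\ge1$. There, adaptivity reduces the error from $A^m\epsilon$ to $A\epsilon$. Achieving this for all $\epsilon$ takes order $A^{m-1}$, $A^{(m-1)/2}$ and, up to logarithms, $A^{1/3}$ rounds in the three classes.

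## 1 INTRODUCTION

Nika et al. (2024) introduced the problem of learning a zero-sum Markov game from offline data of which an $\epsilon$-fraction has been altered. Their lower bound is proportional to $\epsilon$ times the number of state and joint-action tuples. The attack behind it goes back to Zhang et al. (2022): some tuple is rarely sampled, and the adversary spends its whole budget there. With $m$ players, a corrupted fraction of order $A^{-m}$ can already make the data useless.

Certifying an equilibrium requires much less than the whole game. It only involves unilateral deviations, which can be sampled so that corruption is amplified by $mA$ rather than $A^m$. The learner, however, must know where the equilibrium is in order to sample around it. Offline theory avoids this circularity by assuming that the data cover an equilibrium and its deviations. A learner that may return for more data can try to obtain such coverage itself, while the adversary misdirects the search. Each return is costly, which leads to our question:

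*What is the smallest equilibrium gap attainable from corrupted data collected in $R$ rounds?*

We answer it for tabular games, for a learner that chooses its sampling distributions and has enough samples for corruption to dominate sampling noise. Table 1 gives the normal-form case.

| Games | Minimax gap, capped at 1 | Rounds for gap $O(A\epsilon)$ at every $\epsilon$ |
|---|---|---|
| General-sum | $\Theta(A\epsilon+A^m\epsilon/R)$ | $\Theta(A^{m-1})$ |
| Potential, pure output | $\Theta(A\epsilon+\min\{1/R,\ A^m\epsilon/R^2\})$ | $\Theta(A^{(m-1)/2})$ |
| Two-player zero-sum | $\widetilde\Theta(A\epsilon+\min\{1/R^2,\ A^2\epsilon/R^3\})$ | $\widetilde\Theta(A^{1/3})$ |

*Table 1: Results for $S=H=1$ and unrestricted sample size (Corollary 1). Constants depend on $m$, and $\widetilde\Theta$ hides powers of $\log A$. The case $R=1$ is offline learning with the best data distribution.*

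Our contributions are the following.

**I. Lower bounds.** We prove all three lower bounds for every sample size and every $R$, using reward corruption only. The main construction is a general-sum game containing a hidden path of length up to order $A^{m-1}$. Each step changes only eight payoff cells, yet every sufficiently accurate mixed equilibrium lies at the end of the path.

**II. General-sum games.** A repair rule reduces the corruption error to $\mathrm{poly}(m)A\epsilon$, given enough rounds and exact equilibrium computations. Thus adaptivity removes the exponential dependence on $m$ from the corruption error, although it cannot remove it from the sample complexity (Rubinstein, 2016).

**III. Potential and zero-sum games.** These structures improve the dependence on $R$ by one and two powers, respectively, and neither improvement can be larger.

**IV. Markov games.** With $R\gtrsim H\log(2S)$ rounds, the number of states multiplies only the term $A\epsilon$. The bounds then match up to factors polynomial in $H$ and logarithmic in $S$ and $A$, for fixed $m$.

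## 2 PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. A payoff array $E$ assigns a vector $(E_k(a))_{k\in[m]}$ to each joint action $a$. We set $|E(a)|=\max_k|E_k(a)|$ and $\|E\|_1=\sum_a|E(a)|$. Two arrays are *$\xi$-close* if all their entries differ by at most $\xi$.

### 2.1 Markov Games

There are $m\ge2$ players, $S$ states and $H$ steps. Each player has actions $\{0,\dots,A-1\}$, with $A\ge2$. At step $h$ and state $s$, a joint action $a$ produces a random reward vector in $[0,1]^m$ and a random next state. For a product Markov policy $\pi$, we denote player $k$'s value functions by $V^\pi_{k,h}$ and $Q^\pi_{k,h}$.

### 2.2 Nash Equilibria and Performance Metrics

For a normal-form game $U$ and a product distribution $x$, let
$$\mathrm{gap}_U(x)=\sum_{k}\Big(\max_{a_k}U_k(a_k,x_{-k})-U_k(x)\Big).$$
The $k$-th summand is the *regret* of player $k$. For a Markov game, let
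$$\mathrm{SubOpt}(\pi)=\max_s\sum_k\Big(\max_{\pi_k'}V^{\pi_k',\pi_{-k}}_{k,1}(s)-V^\pi_{k,1}(s)\Big).$$
In zero-sum games this is the duality gap of Nika et al. (2024) at the worst initial state.

**Definition 1 (Three problems).**

- **Problem $p=0$.** The game is arbitrary.
- **Problem $p=1$.** For all $\pi,h,s$, the stage game $(Q^\pi_{k,h}(s,\cdot))_k$ is a potential game. That is, one function of the joint action changes, under every unilateral deviation, by exactly the deviator's gain (Monderer and Shapley, 1996). The learner must output a deterministic policy.
- **Problem $p=2$.** There are two players, and their rewards sum to one.

Problem $p=1$ includes all common-reward games.

### 2.3 Corruption Robust Estimation

We need only an elementary estimator. Let $\rho$ have finite support $\mathcal Z$. Draw $n$ independent pairs $(z_i,y_i)$ with $z_i\sim\rho$, $y_i\in[0,1]^m$ and $\mathbb E[y_i\mid z_i]=U(z_i)$. After corruption, clip the labels to $[0,1]^m$ and set
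$$Y(z)=\mathrm{clip}_{[0,1]}\Big(\frac1{n\rho(z)}\sum_{i:z_i=z}y_i\Big).$$

**Lemma 1.** *With probability at least $1-\delta$, for every $c$ and every replacement of $c$ pairs,*
$$\sum_z\rho(z)|Y(z)-U(z)|\le m\Big(\frac{2c}n+\sqrt{\frac{|\mathcal Z|}n}+\sqrt{\frac{2\log(m/\delta)}n}\Big).$$

## 3 PROBLEM FORMULATION

The learner has $R$ rounds and a budget of $N$ samples. In each round it chooses, from what it has seen, a batch size and a distribution over triples $(h,s,a)$. The triples are drawn independently, each with a reward vector and a next state from the true game.

**Assumption 1 ($\epsilon$-contamination across rounds).** The adversary knows the game and the history, and sees each clean batch before the learner does. It may replace any tuples by arbitrary ones, up to $\epsilon N$ replacements in total.

For $R=1$ this is the contamination model of Nika et al. (2024), with the data distribution chosen by the learner.

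The *minimax gap* $\mathcal E_p(R,\epsilon)$ is the infimum of all $\eta$ for which some $N$ and some $R$-round learner ensure $\mathrm{SubOpt}\le\eta$ with probability at least $3/4$, for every game of Problem $p$ and every adversary. We compare it with
$$F_p(R,\epsilon)=\min\Big\{1,\ SA\epsilon+R^{-p}\min\{1,A^m\epsilon/R\}\Big\}.$$

## 4 RESULTS FOR STAGE GAMES

We begin with the lower bound. Its instances have a single step at which actions matter.

**Theorem 1.** *Fix $p\in\{0,1,2\}$, $\epsilon\in(0,1)$ and any $S,H,N,R$. For every $R$-round learner there are a game of Problem $p$ and an adversary that changes only rewards such that, with probability at least $1/3$,*
$$\mathrm{SubOpt}(\widehat\pi)\ge c_m F_p(R,\epsilon).$$
*Here $c_m>0$ depends only on $m$. It is inverse polynomial in $m$ when $A\ge C_0m^4$, for an absolute constant $C_0$.*

For the upper bounds, fix an unknown normal-form game $U$ with payoffs in $[0,1]$. For a product distribution $x$, define
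$$w_x(a)=\max_k\prod_{l\ne k}x_l(a_l),\qquad \|E\|_x=\sum_aw_x(a)|E(a)|.$$
This seminorm bounds every $|E_k(a_k,x_{-k})|$, and hence every $|E_k(x)|$. Therefore
$$|\mathrm{gap}_U(x)-\mathrm{gap}_{U'}(x)|\le2m\|U-U'\|_x.\tag{1}$$

A *probe at $x$* samples from the distribution $\rho_x$ in which one uniformly chosen player acts uniformly and the others follow $x$. It returns an estimate $Y$ with entries in $[0,1]$, and its *error* is $\|Y-U\|_x$. Since $w_x\le mA\rho_x$, Lemma 1 controls this error.

Each procedure below receives an estimate $\widehat U_1$ with entries in $[0,1]$ and makes at most $3T$ probes, where $T\ge16$. Its guarantee assumes only that, for some $\kappa,\zeta>0$,
$$\|\widehat U_1-U\|_1\le\kappa\qquad\text{and}\qquad\text{the probe errors sum to at most }T\zeta.\tag{2}$$
The errors may be placed adaptively, so any single probe may be entirely wrong.

### 4.1 General-Sum Games

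Given an answer $Y_t$ to a probe at $x_t$, we *repair* the estimate cell by cell:
$$\widehat U_{t+1}=(1-w_{x_t})\widehat U_t+w_{x_t}Y_t.$$

**Lemma 2.** *If these probes have errors $\zeta_t$, then $\sum_t\|\widehat U_t-U\|_{x_t}\le\kappa+\sum_t\zeta_t$.*

**Procedure 0.** For $t=1,\dots,T$, compute a Nash equilibrium $x_t$ of $\widehat U_t$, probe at $x_t$, and repair. Return $x_t$ for a uniformly random $t$.

**Proposition 1.** *Under (2), with probability at least $1/2$, the output has gap at most $4m(\zeta+\min\{1,\kappa/T\})$.*

### 4.2 Potential Games

With $b$ a uniformly random joint action, define the linear map
$$(\mathcal LU)(a)=\sum_{k=1}^m\mathbb E_b\big[U_k(a_{\le k},b_{>k})-U_k(a_{<k},b_{\ge k})\big].$$
For a potential game the sum telescopes, so $\mathcal LU$ is a potential.

**Procedure 1.** Draw $z_1$ uniformly from the $\min\{\lfloor T/16\rfloor,A^m\}$ joint actions with the largest values of $\mathcal L\widehat U_1$. For $t=1,\dots,T$, probe at $z_t$, and obtain $z_{t+1}$ by the unilateral move of largest estimated gain, where staying is allowed. Return $z_t$ for a uniformly random $t\in[T]$.

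**Proposition 2.** *Suppose that (2) holds and $U$ is $\xi$-close to a potential game. With probability at least $1/4$, the output has gap*
$$O(m^2)\Big(\zeta+\xi+\frac1T\min\{1,\kappa/T\}\Big).$$

The extra factor $1/T$ arises because a long ascent must pass through many cells that $\widehat U_1$ underestimates, by increasing amounts.

### 4.3 Two-Player Zero-Sum Games

Let $M=U_1$, and use only the first player's estimates. The procedure keeps a center $z_t=(\bar x_t,\bar y_t)$ and lets each player move mass $\alpha$ outside the region that the center covers. The unprobed block of $M$ then enters the payoff with weight only $\alpha^2$. Set
$$L_0=2\log A,\qquad\alpha=\frac{12L_0}T,\qquad\theta=16\zeta+4\alpha^2\min\{1,\kappa/T\},\qquad\bar\lambda=\frac{L_0}{T\theta}.$$

**Procedure 2.** If $\alpha>1$, run Procedure 0. Otherwise, start with uniform $z_1$ and repeat the following for $t=1,\dots,T$.

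1. Probe at $z_t$ and obtain $Y_t$.
2. Consider strategies $x=x'+\alpha f$ and $y=y'+\alpha g$. Here $f,g$ are distributions, while $0\le x'\le2\bar x_t$ and $0\le y'\le2\bar y_t$ have mass $1-\alpha$. Find a saddle point, in $(x',f)$ and $(y',g)$, of
$$W_t=x^\top Y_ty+\alpha^2f^\top(\widehat M_t-Y_t)g.$$
Denote the resulting vectors by $x_t,f_t,y_t,g_t$.
3. Probe at $(x_t,y_t)$, obtain $Y_t'$, and set $\ell_t(x,y)=x^\top Y'_ty_t-x_t^\top Y_t'y$.
4. Probe at $(f_t,g_t)$ and use the answer to repair $\widehat M_t$.
5. Let $z_t(\lambda)$ have components proportional to $\bar x_t\odot e^{\lambda Y_t'y_t}$ and $\bar y_t\odot e^{-\lambda Y_t'^\top x_t}$. Let $\lambda_t$ be the least $\lambda\in[0,\bar\lambda]$ with $\ell_t(z_t(\lambda))\ge\theta$, or $\bar\lambda$ if there is none. Set $z_{t+1}=z_t(\lambda_t)$.

Return the $\lambda_t$-weighted average of the pairs $(x_t,y_t)$, or any pair if all weights vanish.

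**Proposition 3.** *Suppose that (2) holds and $U$ is $\xi$-close to a two-player constant-sum game. With probability at least $1/2$, the output has gap*
$$O\Big(\zeta+\xi+\frac{\log^2(2A)}{T^2}\min\{1,\kappa/T\}\Big).$$

## 5 RESULTS FOR MARKOV GAMES

Running a procedure once at every state would multiply $\kappa$ by $S$, because the adversary can attack a single state. It cannot attack most states heavily at once, and candidates can be checked. We therefore settle half of the states at a time. Let
$$J=1+\lfloor\log_2S\rfloor,\quad T=\Big\lfloor\frac{R/(HJ)-2}3\Big\rfloor,\quad n=\Big\lfloor\frac N{9HJT}\Big\rfloor,\quad\iota=\Big\lceil4\log\frac{2HJS}\delta\Big\rceil.$$

**Algorithm 1.** Set $\widehat V_{k,H+1}=0$. For $h=H,\dots,1$, give each sample at step $h$ the labels $(r_k+\widehat V_{k,h+1}(s'))/H$. Their conditional means define a game $U^{h,s}$ at each state. Mark all states as open, and repeat the following phase until none is open.

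1. **Survey.** In one round, draw $3Tn$ samples uniformly over open states and joint actions. This gives the initial estimates.
2. **Solve.** Run $\iota$ copies of Procedure $p$ at each open state, with independent random choices. Each of the at most $3T$ rounds draws $n$ samples from the uniform mixture of the requested probes.
3. **Check.** In one round, draw $3Tn$ samples from the uniform mixture of the probes at all outputs. At each open state, keep the output with the smallest estimated gap.
4. **Close.** Close the half of the open states, rounded up, with the smallest estimated gaps. At these states, set $\widehat\pi_h(s)$ to the kept output. Set $\widehat V_{k,h}(s)$ to $H$ times its estimated payoff, capped at $H-h+1$.

**Theorem 2.** *Let $\delta\in(0,1/2]$, $R\ge50HJ$ and $N\ge3R$, and put*
$$\bar\epsilon=\epsilon+\sqrt{R\big(SA^m+\log(mR/\delta)\big)/N}.$$
*For every game of Problem $p$ and under Assumption 1, with probability at least $1-\delta$, Algorithm 1 achieves*
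$$\mathrm{SubOpt}(\widehat\pi)\le C\Lambda_p\big(mH\log(2S/\delta)\big)^C\,F_p(R,\bar\epsilon).$$
*Here $C$ is an absolute constant, $\Lambda_0=\Lambda_1=1$, and $\Lambda_2=\log^2(2A)$.*

Letting $N\to\infty$ and applying Theorem 1 gives the characterization in the abstract. For normal-form games we obtain more.

**Corollary 1.** *Let $S=H=1$. For all $R\ge1$ and $\epsilon\in(0,1)$,*
$$c_mF_p(R,\epsilon)\le\mathcal E_p(R,\epsilon)\le\mathrm{poly}(m)\,\Lambda_pF_p(R,\epsilon).$$
*For fixed $m$, attaining $\mathcal E_p=O(A\epsilon)$ at every $\epsilon$ requires $\Omega(A^{(m-1)/(p+1)})$ rounds, and $O((\Lambda_pA^{m-1})^{1/(p+1)})$ rounds suffice.*

**Remark 1.** For $p=0$ and $p=1$ the algorithm does not use $\epsilon$. For $p=2$ it uses $\epsilon$ through the values of $\kappa$ and $\zeta$ given in Appendix B. Procedure 0 solves general-sum games exactly, so its guarantee is statistical. We have not optimized the sampling term or the powers of $H$ and $m$.

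## 6 DISCUSSION ON COVERAGE AND CORRUPTION ASSUMPTIONS

A probe at an equilibrium covers all its unilateral deviations, with density ratio at most $mA$. This is the unilateral coverage of Cui and Du (2022), whose linear counterpart is the low relative uncertainty condition of Zhong et al. (2022). We assume no such coverage. Corollary 1 says how many rounds are needed to reach the error that a probe at a known equilibrium could certify.

The single budget in Assumption 1 matters. Suppose instead that each batch could be corrupted only in an $\epsilon$-fraction. A learner could then split the cells into $R$ fixed groups, sample one group per round, and gain a factor $R$ without adapting at all. Under a single budget, non-adaptive rounds can be merged into one batch, so the gains in Table 1 come from adaptivity.

## 7 RELATED WORK

**Corruption in offline RL.** The closest works are Nika et al. (2024) and Zhang et al. (2022), both of which treat one fixed dataset. Nika et al. (2026) study corrupted preference data in multi-agent games, under uniform or unilateral coverage. The first of these papers proposes online data and potential games as further directions. Our results address tabular versions of both, against a targeted adversary.

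**Corruption in online learning.** Lykouris et al. (2021) and Zhang et al. (2021) study fully adaptive single-agent learners. That feedback helps against a budget of errors is familiar from searching games with lies (Pelc, 2002). We know of no published trade-off between rounds and corruption error for equilibria.

**Learning in Markov games.** On clean data, highly adaptive algorithms learn zero-sum and coarse correlated equilibria without paying for the joint action space (Jin et al., 2021; Li et al., 2022). Qiao and Wang (2024) use few batches, with bounds that depend on the product of the action counts. Algorithm 1 combines backward induction, as in Li et al. (2022), with a halving schedule of the kind used by Karnin et al. (2013).

**Query complexity.** Our constructions borrow several ideas from this area.

- Hidden random paths, and local search from a good starting point, are due to Aldous (1983). Brânzei and Li (2022) study local search and fixed points in rounds.
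- The layered motion in our general-sum game adapts the fixed-point construction of Hirsch et al. (1989), used for games by Babichenko (2016) and Rubinstein (2016). It also uses imitation (McLennan and Tourky, 2010). Our setting additionally requires a constant number of changed cells per step, since the adversary pays for each cell it hides.
- The zero-sum instance is a chain of the type used in first-order lower bounds (Kornowski and Shamir, 2025).
- Procedure 2 uses the mirror-descent identity (Nemirovski, 2004) and the principle that each iteration either takes a large step or moves far, as in Karmarkar et al. (2026). They attain gap $\widetilde O(R^{-3/2})$ with $R$ exact matrix-vector products. A probe reveals more than one such product, so the rates are not directly comparable.

Query lower bounds do not directly imply Theorem 1, because our learner may sample every cell arbitrarily often.

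## 8 CONCLUSION

We determined the large-sample corruption error of tabular equilibrium learning as a function of the number of rounds, up to the factors stated in Theorems 1 and 2. Four questions remain open: (i) the rates when only trajectories can be collected; (ii) linear function approximation; (iii) mixed equilibria of potential games; and (iv) the optimal dependence on the horizon and the sample size.

## References

- Aldous, D. (1983). Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*.
- Babichenko, Y. (2016). Query complexity of approximate Nash equilibria. *Journal of the ACM*.
- Brânzei, S. and Li, J. (2022). The query complexity of local search and Brouwer in rounds. *COLT*.
- Cui, Q. and Du, S. (2022). When are offline two-player zero-sum Markov games solvable? *NeurIPS*.
- Hirsch, M., Papadimitriou, C. and Vavasis, S. (1989). Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*.
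- Jin, C., Liu, Q., Wang, Y. and Yu, T. (2021). V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.
- Karmarkar, I., O'Carroll, L. and Sidford, A. (2026). Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
- Karnin, Z., Koren, T. and Somekh, O. (2013). Almost optimal exploration in multi-armed bandits. *ICML*.
- Kornowski, G. and Shamir, O. (2025). The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. *COLT*.
- Li, G., Chi, Y., Wei, Y. and Chen, Y. (2022). Minimax-optimal multi-agent RL in Markov games with a generative model. arXiv:2208.10458.
- Lykouris, T., Simchowitz, M., Slivkins, A. and Sun, W. (2021). Corruption-robust exploration in episodic reinforcement learning. *COLT*.
- McLennan, A. and Tourky, R. (2010). Imitation games and computation. *Games and Economic Behavior*.
- Monderer, D. and Shapley, L. (1996). Potential games. *Games and Economic Behavior*.
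- Nemirovski, A. (2004). Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*.
- Nika, A., Mandal, D., Singla, A. and Radanović, G. (2024). Corruption-robust offline two-player zero-sum Markov games. *AISTATS*; arXiv:2403.07933.
- Nika, A., Mandal, D., Kamalaruban, P., Singla, A. and Radanović, G. (2026). Corruption-robust offline multi-agent reinforcement learning from human feedback. arXiv:2603.28281.
- Pelc, A. (2002). Searching games with errors: fifty years of coping with liars. *Theoretical Computer Science*.
- Qiao, D. and Wang, Y.-X. (2024). Near-optimal reinforcement learning with self-play under adaptivity constraints. arXiv:2402.01111.
- Rubinstein, A. (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
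- Zhang, X., Chen, Y., Zhu, X. and Sun, W. (2021). Robust policy gradient against strong data corruption. *ICML*.
- Zhang, X., Chen, Y., Zhu, X. and Sun, W. (2022). Corruption-robust offline reinforcement learning. *AISTATS*; arXiv:2106.06630.
- Zhong, H. et al. (2022). Pessimistic minimax value iteration: provably efficient equilibrium learning from offline datasets. *ICML*.

# Appendix

## A Proofs of Sections 2 and 4

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Fix a player $k$. Clipping does not increase the error, so $\sum_z\rho(z)|Y_k(z)-U_k(z)|$ is at most
$$\sum_z\Big|\frac1n\sum_{i:z_i=z}y_{i,k}-\rho(z)U_k(z)\Big|.$$
Replacing one pair changes this quantity by at most $2/n$. On clean data, its expectation is at most $\sum_z\sqrt{\rho(z)/n}\le\sqrt{|\mathcal Z|/n}$. Apply McDiarmid's inequality with failure probability $\delta/m$, add $2c/n$, and sum over $k$. ∎

*Lemma 2.* Since $w_{x_t}\in[0,1]$, the triangle inequality in each cell gives
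$$\|\widehat U_{t+1}-U\|_1\le\|\widehat U_t-U\|_1-\|\widehat U_t-U\|_{x_t}+\zeta_t.$$
Sum over $t$. ∎

### A.2 Proof of Theorem 1

It suffices to prove separate lower bounds of orders $\min\{1,SA\epsilon\}$ and $R^{-p}\min\{1,A^m\epsilon/R\}$. In all instances the state never changes, and rewards after the first step equal $1/2$.

**Masking.** We draw the game at random and describe a *reference run*, in which the learner's rewards come from different laws. Couple each reference reward vector optimally with a clean one. The adversary draws the reference reward given the clean one, and substitutes it while its budget lasts.

Suppose the expected number of disagreements in the reference run is at most $\epsilon N/10$. By Markov's inequality, the actual and reference runs then have the same output with probability at least $0.9$. Averaging over the random game yields a fixed hard instance.

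**The first term.** Let $\chi=\min\{1/2,SA\epsilon/10\}$ and draw $(s^*,a^*)$ uniformly. Player 1's first reward is Bernoulli. Its mean is $1/2+\chi$ if that player plays $a^*$ at $s^*$, and $1/2$ otherwise. The others receive the same reward if $p\le1$, and its complement if $p=2$.

In the reference run all means are $1/2$, so that run is independent of $(s^*,a^*)$. The expected number of disagreements is at most $\chi N/(SA)\le\epsilon N/10$. The reference output gives $a^*$ probability above $2/3$ at $s^*$ with probability at most $1/A\le1/2$. Hence $\mathrm{SubOpt}\ge\chi/3$ with probability at least $0.4$.

**Range of the second term.** Let $L=(R+1)m$, and let $C_0$ be a large absolute constant. If $L>A^{m-1}/(C_0m)$, then $A^m\epsilon/R\le2C_0m^2A\epsilon$, and the first term suffices. It also suffices, with a constant depending on $m$, if $A<C_0m^4$. We may therefore assume
$$A\ge C_0m^4,\qquad L\le A^{m-1}/(C_0m).\tag{3}$$

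#### A random trail

Call players $1,\dots,m-1$ the *walkers*, and their joint action a *vertex*. Call player $m$ the *guide*. Split the guide's nonzero actions into four classes, each of size at least $A/5$.

A *trail* starts at $v_0=0$. Step $t\in[L]$ changes one coordinate $k(t)$, taken in cyclic order, and produces $v_t$. It also gives the edge $e_t=\{v_{t-1},v_t\}$ four labels $b_t^1,\dots,b_t^4$, one from each class. The trail is *regular* if:

- **(R1)** Its vertices are distinct.
- **(R2)** The symbol introduced at step $t$ is nonzero, and differs from coordinate $k(t)$ of those of $v_{t-1},v_{t-2},v_{t-3}$ that exist.
- **(R3)** Distinct edges that share a label are at Hamming distance at least two.

**Lemma 3.** *Under (3), there is a random trail that is regular with probability at least $0.99$ and has the following property. Given all earlier choices, each new symbol takes any value with probability at most $1/((1-1/m)A)$, and each new label takes any value with probability at most $10/A$.*

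*Proof.* While every axis-parallel line holds at most $A/(100m)$ vertices, choose symbols and labels uniformly among those allowed by (R1)–(R3). If this load condition ever fails, choose from then on uniformly among all changed symbols and all labels of each class.

Under the load condition, at most $A/(100m)+4\le A/m$ symbols are forbidden. An earlier edge within distance one of $e_t$ has an endpoint on one of at most $2m$ lines. There are at most $A/25$ such edges, so each class retains at least $A/10$ labels. This proves the two probability bounds.

Fix a line. For $t\ge m-1$, all coordinates of $v_t$ were drawn in the last $m-1$ steps. Given the steps before those, $v_t$ lies on the line with probability at most $3A^{2-m}$. Within one residue class of $t$ modulo $m-1$, the number of such vertices is therefore dominated by a binomial variable of mean at most $6A/(C_0m^2)$. By the Chernoff bound, it exceeds $A/(200m^2)$ with probability at most $2^{-A/(200m^2)}$.

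A union bound over lines and residue classes gives failure probability at most $m^2A^m2^{-A/(200m^2)}\le0.01$. Outside this event, every line holds at most $m+A/(200m)\le A/(100m)$ vertices, and the trail is regular. ∎

#### Three games on a trail

Each game starts from a fixed array $G^{(0)}$. Step $t$ obtains $G^{(t)}$ by overwriting some of the eight cells in $e_t\times\{b_t^1,\dots,b_t^4\}$. We put $G=G^{(L)}$. All entries lie in $[-3,3]$. The equilibrium claims below assume a regular trail.

**The zero-sum game.** Here $m=2$, so (R3) makes all labels distinct. Let $G_2=-G_1$. Initially, row $0$ of $G_1$ equals $1/L$ and all other entries are zero. Step $t$ sets
$$G_1(v_{t-1},b_t^1)=-1+\mathbf 1\{t=1\}/L,\qquad G_1(v_t,b_t^1)=\mathbf 1\{t<L\}.$$
The uniform distribution on $b_1^1,\dots,b_L^1$ gives every row payoff zero, so the value is at most zero. Against any $y$, the payoffs of rows $v_0,\dots,v_{L-1}$ sum to $1/L-y(b_L^1)$. Hence
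$$y(b_L^1)\le\frac1{2L}\quad\Longrightarrow\quad\mathrm{gap}_G(x,y)\ge\gamma_2:=\frac1{2L^2}.\tag{4}$$

**The potential game.** All players have the same payoff. Initially it is the number of walkers playing $0$, divided by $4m$. Step $t$ sets it to $\frac12+\frac{2t-1}{4L}$ at $(v_{t-1},b_t^1)$ and to $\frac12+\frac{2t}{4L}$ at $(v_t,b_t^1)$.

From each of these cells except the last, one player can move to the next. From any other cell, either a walker gains at least $1/(4m)$ by switching to $0$, or the guide gains at least $1/4$ by switching to $b_1^1$. Hence
$$\text{every joint action other than }(v_L,b_L^1)\text{ has gap at least }\gamma_1:=\frac1{4L}.\tag{5}$$

**The general-sum game.** Set
$$d=10^{-5}m^{-2},\qquad\beta=d/10,\qquad\sigma=d/1000,\qquad\tau=5md,$$
so that $4\tau^2=\sigma$. Define affine functions by $\phi_0=0$ and
$$\phi_j(\mu)-\phi_{j-1}(\mu)=\mu-1+(4-j)d,\qquad j=1,2,3.$$

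The guide's action $0$ is the *reset*. It has rank $0$ and target $v_0$. It pays the guide $0$, and pays a walker $1$ for playing $0$ and $0$ otherwise. Each of the four classes has a rank, and on an edge $e_t$ it has a favored endpoint and a target:

| Class | Rank | Favored endpoint | Target |
|---|---|---|---|
| forward | 3 | $v_{t-1}$ | $v_t$ |
| first hold | 2 | $v_{t-1}$ | $v_{t-1}$ |
| second hold | 2 | $v_t$ | $v_t$ |
| backward | 1 | $v_t$ | $v_{t-1}$ |

In $G^{(0)}$, an action of rank $j\ge1$ pays the guide $\phi_j(0)$ and the walkers $0$. Step $t$ overwrites each cell $(v,b_t^i)$ with $v\in e_t$ as follows. The guide receives $\phi_j(1)+\beta\mathbf 1\{v\text{ is favored}\}$, where $j$ is the rank of $b_t^i$. Walker $k$ receives $1$ if $v$ agrees with the target in coordinate $k$, and $0$ otherwise.

**Lemma 4.** *If the trail is regular and $\mathrm{gap}_G(x)\le\gamma_0:=\sigma/(100m)$, then the walkers' product distribution $X$ satisfies $X(e_L)\ge1/2$.*

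*Proof.* Call a guide action *active* if its payoff against $X$ is within $\sigma$ of the best. Inactive actions have total probability at most $\gamma_0/\sigma\le0.01$.

*Step 1: every active action $b\ne0$ has a heavy edge.* Let $j$ be the rank of $b$, and let $\Omega$ be the union of the edges labeled $b$. The payoff of $b$ is at most $\phi_j(X(\Omega))+\beta$. It is at least $-\sigma$, by comparison with the reset. Since $\phi_j(\mu)\le j(\mu-1+3d)$, we get $X(\Omega)\ge1-4d$.

Let $q_k(v)$ be the probability that redrawing coordinate $k$ of $v$ from $x_k$ gives a point outside $\Omega$. Then $\mathbb E_Xq_k\le4d$. So some $v\in\Omega$ satisfies
$$\sum_kq_k(v)\le\frac{4md}{1-4d}\le\tau.$$
Let $e$ be the edge labeled $b$ that contains $v$. It is a product set $\prod_ke(k)$. By (R3), lines through $v$ meet $\Omega$ only inside $e$, so $q_k(v)=1-x_k(e(k))$. Points of $\Omega\setminus e$ leave these projections in at least two coordinates. Thus
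$$X(e)\ge1-\tau,\qquad X(\Omega\setminus e)\le\tau^2.$$
We call $e$ the *heavy edge* of $b$, and take the target of $b$ to be its target on $e$.

Define the *score* of a class of rank $j$ on an edge $e_t$ as
$$\phi_j(X(e_t))+\beta X(\text{favored endpoint}),$$
and give the reset score $0$. Every score is at most the payoff of the corresponding action. The payoff of an active action exceeds its score on its heavy edge by at most $4\tau^2=\sigma$. Therefore
$$\text{the score of an active action is within }2\sigma\text{ of the largest score.}\tag{6}$$

*Step 2: active ranks are adjacent.* Let $\mu^*=\max_tX(e_t)$. If rank $j$ is active, then (6) and $\beta+2\sigma<d/4$ give $\phi_j(\mu^*)\ge\phi_{j'}(\mu^*)-d/4$ for all $j'$. Comparing with the neighboring ranks yields
$$\mu^*\ge1-(4-j)d-\frac d4\quad(j\ge1),\qquad\mu^*\le1-(3-j)d+\frac d4\quad(j\le2).$$
So active ranks differ by at most one. Moreover, $\mu^*\le1-3d/4$ whenever a rank below $3$ is active.

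*Step 3: walkers follow the targets.* Let $\mathcal T$ be the set of indices $u$ for which $v_u$ is the target of an active action. Any two heavy edges intersect, so by (R1) they span at most three consecutive indices. Thus $|\mathcal T|\le4$.

Consider an active action with target $v_u$. Against it, walker $k$ earns at least $1-\tau$ from the symbol $v_u(k)$, and at most $\tau$ from any other symbol. For the reset this is immediate. Otherwise, with probability at least $1-\tau$ the other walkers lie in the projections of the heavy edge, and then (R3) excludes every other edge with that label.

So some symbol earns at least $0.99(1-\tau)/4\ge0.24$, whereas symbols outside $\{v_u(k):u\in\mathcal T\}$ earn at most $0.02$. Consequently
$$x_k\big(\{v_u(k):u\in\mathcal T\}\big)\ge1-5\gamma_0\ge1-\sigma/m.\tag{7}$$

We record two consequences.

(a) *If a rank below $3$ is active, the targets do not all lie in one edge.* Otherwise (7) gives that edge mass at least $1-\sigma$, contrary to Step 2.

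(b) *If an active hold targets $v_u$, every heavy edge contains $v_u$.* Apply (6) to the two holds on its heavy edge. This gives $X(v_u)\ge(1-\tau-2\sigma/\beta)/2>\tau$, which proves the claim.

*Step 4: the last edge is heavy.* Suppose that $e_L$ is not a heavy edge. There are two cases.

*Case 1: only ranks $2$ and $3$ can be active.* Let $u=\min\mathcal T$, so that $\mathcal T\subseteq\{u,u+1,u+2\}$. Suppose an active forward action targets $v_u$. Its heavy edge is $e_u$, and so $1\le u<L$. By (R2), coordinate $k(u)$ of $v_{u-1}$ differs from that of every target. Hence (7) gives $X(v_{u-1})\le\sigma$, and then $X(v_u)\ge0.9$. The forward score on $e_{u+1}$ exceeds that on $e_u$ by at least $0.9\beta-4\sigma>2\sigma$, contrary to (6).

So an active hold targets $v_u$. By (b), $\mathcal T\subseteq\{u,u+1\}$, which contradicts (a).

*Case 2: rank $0$ or $1$ is active.* Then rank $3$ is not. Let $u=\max\mathcal T$. By (a), $u\ge1$, so $\mathcal T\subseteq\{0,u-2,u-1,u\}$. Suppose an active backward action targets $v_u$. Its heavy edge is $e_{u+1}$. By (R2), the symbol introduced at step $u+1$ occurs in that coordinate of no target. Hence $X(v_{u+1})\le\sigma$ and $X(v_u)\ge0.9$. The backward score on $e_u$ exceeds that on $e_{u+1}$ by more than $2\sigma$, contrary to (6).

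So an active hold targets $v_u$, and by Step 2 the reset is inactive. By (b), $\mathcal T\subseteq\{u-1,u\}$, which contradicts (a).

Thus $e_L$ is heavy, and $X(e_L)\ge1-\tau\ge1/2$. ∎

#### Hiding the trail

Draw the trail from Lemma 3, and set
$$\chi=\min\Big\{1,\frac{A^m\epsilon}{2400\,mL}\Big\}.$$
At one fixed state, give the first step Bernoulli rewards with means $\frac12+\frac\chi6G$. They are independent for $p=0$, shared for $p=1$, and complementary for $p=2$. All other rewards equal $1/2$. This is a game of Problem $p$ even when the trail is irregular.

In round $r$ of the reference run, use $G^{(rm)}$ in place of $G$. The learner's choices for round $r$ then depend on the trail only through its first $(r-1)m$ steps.

The arrays $G$ and $G^{(rm)}$ differ only in cells written at steps $t>rm$. There are at most $8L$ such cells, and all their coordinates were drawn after step $(r-1)m$. By Lemma 3, each equals a given joint action with conditional probability at most $30A^{-m}$. At such a cell, the coupled rewards disagree with probability at most $m\chi$. The expected number of disagreements is therefore at most
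$$240\,m\chi LN/A^m\le\epsilon N/10.$$

The reference output depends on the trail only through its first $Rm$ steps. All coordinates of $v_{L-1}$ and $v_L$, as well as $b_L^1$, are drawn later. So the output satisfies
$$\mathbb E\,X(e_L)\le6/A,\qquad\mathbb E\,x_m(b_L^1)\le10/A.$$
Apply Markov's inequality and (3). With probability at least $0.9$, we have $X(e_L)<1/2$ if $p\le1$, and $x_2(b_L^1)\le1/(2L)$ if $p=2$.

Combine this event with regularity and successful masking. By Lemma 4, (5) or (4), with probability at least $0.79$,
$$\mathrm{SubOpt}\ge\frac{\chi\gamma_p}6\ge\frac{1}{\mathrm{poly}(m)}R^{-p}\min\{1,A^m\epsilon/R\}.\qquad∎$$

### A.3 Proof of Proposition 1

Since $x_t$ is an equilibrium of $\widehat U_t$, inequality (1) and Lemma 2 give
$$\frac1T\sum_t\mathrm{gap}_U(x_t)\le2m(\kappa/T+\zeta).$$
At least half of the iterates have gap at most twice this bound. Every gap is also at most $m$. ∎

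### A.4 Proof of Proposition 2

Let $\Psi=\mathcal LU$ and $\widehat\Psi=\mathcal L\widehat U_1$. Averaging over coordinates contracts both the $\ell_1$ and the $\ell_\infty$ norm. Hence $\|\widehat\Psi-\Psi\|_1\le2m\kappa$, and $\Psi$ is within $2m\xi$ of a potential of the nearby game. Also $|\Psi|\le m$. Under a unilateral move, the change in $\Psi$ differs from the mover's gain by at most $4m\xi+2\xi\le5m\xi$.

*The starting point.* Let $j=\lfloor T/16\rfloor$ and $\Delta=\min\{2m,6m\kappa/j\}$. We claim that, with probability at least $1/2$,
$$\text{at most }T/8\text{ cells satisfy }\Psi>\Psi(z_1)+\Delta.\tag{8}$$
This is immediate if $A^m\le j$ or $\Delta=2m$. Otherwise, let $\psi$ be the $j$-th largest value of $\widehat\Psi$. At least half of the top $j$ cells have $\Psi\ge\psi-4m\kappa/j$. Outside the top $j$, at most $j$ cells have $\Psi>\psi+2m\kappa/j$. Since $2j\le T/8$, the claim follows.

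*The ascent.* Assume (8). Let $g_t$ be the largest regret at $z_t$, and $\zeta_t$ the error of the probe there. Each estimated gain is accurate to within $\zeta_t$, so
$$\Psi(z_{t+1})-\Psi(z_t)\ge g_t-d_t,\qquad d_t:=2\zeta_t+5m\xi.$$
The $d_t$ have average at most $\bar d=2\zeta+5m\xi$. Let $\eta=8(\Delta/T+\bar d)$, and define
$$I=\big(-\infty,\Psi(z_1)+\Delta\big]\cup\bigcup_a[\Psi(a)-\eta,\Psi(a)],\qquad\varphi(v)=\int_{\Psi(z_1)}^v\mathbf 1_I.$$
The function $\varphi$ is nondecreasing and 1-Lipschitz. By (8), it is at most $\Delta+T\eta/8$.

A step that raises $\Psi$ by at least $\eta$ raises $\varphi\circ\Psi$ by at least $\eta$. No step lowers $\varphi\circ\Psi$ by more than $d_t$. The number of steps of the first kind is therefore at most
$$\frac{\Delta+T\eta/8+T\bar d}{\eta}=\frac T4.$$
At most $T/4$ steps have $d_t>4\bar d$. So at least half of the iterates satisfy $g_t\le\eta+4\bar d$. Finally, $\mathrm{gap}_U(z_t)\le mg_t$ and $\Delta=O(m\min\{1,\kappa/T\})$. ∎

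### A.5 Proof of Proposition 3

If $\alpha>1$, the bound follows from Proposition 1, so assume $\alpha\le1$. Since $U_1+U_2$ is within $2\xi$ of a constant, $\mathrm{gap}_U$ exceeds the duality gap of $M$ by at most $4\xi$. We bound the latter.

Let $\zeta_t^1,\zeta_t^2,\zeta_t^3$ be the errors of the three probes in iteration $t$. Put
$$\omega_t(x,y)=x^\top My_t-x_t^\top My,\qquad u_t=\min\{1,\|\widehat M_t-M\|_{(f_t,g_t)}\}.$$
Then $|\ell_t-\omega_t|\le2\zeta_t^2$ everywhere. Lemma 2 gives $\sum_tu_t\le\min\{T,\kappa\}+\sum_t\zeta_t^3$.

*Step 1: the local guarantee.* For strategies of the form used in the saddle-point problem,
$$W_t-x^\top My=x'^\top(Y_t-M)y+\alpha f^\top(Y_t-M)y'+\alpha^2f^\top(\widehat M_t-M)g.$$
Each of the first two terms has absolute value at most $2\zeta_t^1$. The third has absolute value at most $\alpha^2u_t$ if $f=f_t$ or $g=g_t$. The saddle-point inequality therefore gives, for every pair $(x,y)$ of this form,
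$$\ell_t(x,y)\le\theta_t:=8\zeta_t^1+2\zeta_t^2+2\alpha^2u_t.\tag{9}$$
The $\theta_t$ have average at most $\theta/2$. So at least $T/2$ iterations satisfy $\theta_t<\theta$. We call them *good*.

*Step 2: nearby pairs have this form.* For all $v\ge0$ we have $v\log v-v+1\ge(v-2)_+$. Hence
$$\sum_a\big(x(a)-2\bar x_t(a)\big)_+\le\mathrm{KL}(x\|\bar x_t).$$
If the right side is at most $\alpha$, then $\min\{x,2\bar x_t\}$ has mass at least $1-\alpha$. Scale it down to mass $1-\alpha$ to obtain $x'$, and take $f=(x-x')/\alpha$. The same argument applies to $y$.

Write $D_t=\mathrm{KL}(z_{t+1}\|z_t)$, summed over the two players. If iteration $t$ is good and $D_t\le\alpha$, then (9) gives $\ell_t(z_{t+1})<\theta$. This forces $\lambda_t=\bar\lambda$.

*Step 3: summation.* For every pair $z$, the exponential update satisfies
$$\lambda_t\big(\ell_t(z)-\ell_t(z_{t+1})\big)=\mathrm{KL}(z\|z_t)-\mathrm{KL}(z\|z_{t+1})-D_t.$$
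By continuity and the choice of $\lambda_t$, we have $\lambda_t\ell_t(z_{t+1})\le\lambda_t\theta$. Summing over $t$ gives
$$\max_z\sum_t\lambda_t\omega_t(z)+\sum_tD_t\le L_0+\bar\lambda T\theta+2\bar\lambda T\zeta\le3L_0.$$
The first term equals $\sum_t\lambda_t$ times the duality gap of the output, so it is nonnegative. Thus at most $3L_0/\alpha=T/4$ iterations have $D_t>\alpha$.

By Step 2, at least $T/4$ iterations have $\lambda_t=\bar\lambda$. The duality gap is therefore at most $3L_0/(T\bar\lambda/4)=12\theta$. ∎

## B Proofs of Section 5

### B.1 Proof of Theorem 2

Each step $h$ needs at most $J$ phases. The algorithm therefore uses at most $HJ(3T+2)\le R$ rounds and $9HJTn\le N$ samples. The hypotheses give
$$T\ge\max\Big\{16,\frac R{4HJ}\Big\},\qquad n\ge\frac N{18HJT}\ge\frac N{6R}.$$

*Estimation.* Define
$$\epsilon'=m\Big(\frac{2\epsilon N}{3Tn}+\sqrt{\frac{SA^m}n}+\sqrt{\frac{2\log(2mR/\delta)}n}\Big)=O(mHJ\bar\epsilon),$$
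$$\kappa=2A^m\epsilon',\qquad\zeta=3\iota SmA\epsilon'.$$
The sampling distribution and the label function are fixed before each round. So Lemma 1 holds in all rounds with probability at least $1-\delta/2$. On this event, each survey and each check has weighted error at most $\epsilon'$. The weighted errors of the probe rounds in one phase sum to at most $3T\epsilon'$.

A requested probe has weight at least $1/(\iota S)$ in its mixture, and $w_x\le mA\rho_x$. In every phase, it follows that:

1. At least half of the open states, rounded up, have initial $\ell_1$ error at most $\kappa$, by Markov's inequality. We call these states *well surveyed*.
2. The probe errors of each copy sum to at most $T\zeta$.
3. The check estimate $Y$ satisfies $\|Y-U^{h,s}\|_x\le\zeta$ for every output $x$ at every open state $s$.

*Structure of the stage games.* By item 3, each value update adds error at most $H\zeta$. Backward induction gives
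$$\|\widehat V_{k,h}-V_{k,h}^{\widehat\pi}\|_\infty\le(H-h+1)H\zeta.$$
Thus $U^{h,s}$ is $\xi$-close to $Q_h^{\widehat\pi}(s,\cdot)/H$, with $\xi=H\zeta$. The latter depends only on the policy at later steps. It is a potential game if $p=1$, and constant-sum if $p=2$.

*Gaps at closed states.* At a well-surveyed state, Propositions 1–3 apply with a bound
$$\Gamma=O(m^2)\big(\zeta+\xi+\Lambda_pT^{-p}\min\{1,\kappa/T\}\big).$$
Their proofs use randomness in at most two places: the starting point, drawn after the survey, and the final index, drawn after all probes. These draws are independent across copies. Each start is suitable with probability at least $1/2$. After a suitable start, at least half of the indices are suitable, whatever the probe answers satisfying (2).

So all copies at the state fail with probability at most $(3/4)^\iota\le\delta/(2HJS)$. A union bound over states and phases costs another $\delta/2$.

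By (1) and item 3, every well-surveyed state now keeps an output of estimated gap at most $\Gamma+2m\zeta$. By item 1, so does every state closed in that phase. Its true gap in $U^{h,s}$ is at most $\Gamma+4m\zeta$. Its gap in $Q_h^{\widehat\pi}(s,\cdot)$ is then at most $H(\Gamma+4m\zeta+2m\xi)$.

*Conclusion.* For a deviation $\pi'=(\pi_k',\widehat\pi_{-k})$, telescoping gives
$$V_{k,1}^{\pi'}(s)-V_{k,1}^{\widehat\pi}(s)=\sum_{h=1}^H\mathbb E_{\pi'}\big[Q_{k,h}^{\widehat\pi}(s_h,a_h)-V_{k,h}^{\widehat\pi}(s_h)\,\big|\,s_1=s\big].$$
Each summand is at most the largest stage gap. Summing over players,
$$\mathrm{SubOpt}(\widehat\pi)\le mH^2(\Gamma+4m\zeta+2m\xi).$$
Substitute the values of $\kappa,\zeta,\xi,T$, and use the trivial bound $\mathrm{SubOpt}\le mH$ for the outer minimum in $F_p$. ∎

### B.2 Proof of Corollary 1

Theorem 1 gives the lower bound. For $R\ge50$, Theorem 2 with $\delta=1/4$ and $N\to\infty$ gives the upper bound.

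For $R<50$, use one uniform round. Output a minimizer of the estimated gap, restricted to pure joint actions if $p=1$. The true game has an exact equilibrium of the required kind, and $\|E\|_x\le\|E\|_1$. By (1) and Lemma 1, the output has gap $O(m^2A^m\epsilon)$ for large $N$. Together with the trivial bound $m$, this proves the claim.

Finally, for $\epsilon\le A^{-m}/2$ we have $F_p=A\epsilon+A^m\epsilon/R^{p+1}$. For every $\epsilon$, this expression is an upper bound on $F_p$. The necessary number of rounds follows by comparing its two terms. For the sufficient number, note that in the proof of Theorem 2 the factor $\Lambda_p$ multiplies only the second term. ∎
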